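# A short route to mixing and limit theorems for stochastic volatility models

Claude

*Autonomous unpublished manuscript*

Genon-Catalot, Jeantheau and Larédo showed that the increments of a discretely observed stochastic volatility model form a mixing hidden Markov model. They characterized the ρ-mixing of the volatility and deduced limit theorems for empirical moments. We give a short proof of these results. Both mixing properties of the volatility are read off from one identity, obtained from Itô's formula. The ρ-mixing criterion then takes one integration by parts for sufficiency and one tent function for necessity. The proof uses no coupling, spectral theorem, Dirichlet form or generator domain, and one of the original assumptions is dropped.

*Keywords:* diffusion processes; Hardy inequality; hidden Markov models; mixing; stochastic volatility

## 1. Introduction

In a stochastic volatility model, the logarithm $Y_t$ of a price is driven by an unobserved positive diffusion $(V_t)$:

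$$\mathrm dY_t=V_t^{1/2}\,\mathrm dB_t,\quad Y_0=0,\qquad \mathrm dV_t=b(V_t)\,\mathrm dt+a(V_t)\,\mathrm dW_t,\quad V_0=\eta. \tag{1}$$

For a fixed sampling interval $\Delta>0$ and $i\geqslant1$, put

$$Z_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\sqrt\Delta},\qquad \overline V_i=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}V_t\,\mathrm dt,\qquad U_i=(\overline V_i,V_{i\Delta}).$$

The main result of Genon-Catalot *et al.* (2000), henceforth GJL, has three parts.

- The sequence $(Z_i)$ is a hidden Markov model with hidden chain $(U_i)$. It is mixing, at least as fast as $(V_t)$ (their Theorem 3.1 and Proposition 3.2).
- An explicit condition on $a$ and $b$ is necessary and sufficient for $(V_t)$ to be ρ-mixing, and the rate is then exponential (their Proposition 2.8 and Corollary 2.1).
- Empirical moments of $(Z_i)$ obey a strong law and a central limit theorem (their Theorems 3.2 and 3.3).

We prove all three. The hidden Markov structure is a short matter of conditioning, here as in GJL. The difficulty, and our simplification, lie in the mixing properties.

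For β-mixing, GJL quote a total variation convergence theorem from Rogers and Williams (1987). The ρ-mixing criterion goes back to Hansen and Scheinkman (1995) for sufficiency, and to Hansen *et al.* (1998), who use the spectral theory of differential equations. The proof in GJL combines a spectral mapping theorem, two cores for the generator, Hardy inequalities on two half-lines and an argument of Klaassen (1985). The general method, written out by Loukianova *et al.* (2009), identifies the Dirichlet form, proves the weighted Hardy criterion (Muckenhoupt 1972) on each half-line and joins the halves into a Poincaré inequality. Chen (2012) passes to a dual diffusion by coupling and then computes capacities; see also Bonnefont and Joulin (2014). Related growth conditions in natural scale appear in Chen *et al.* (2010).

We start instead from identity (5) below. It is not new: it equates two known expressions for an asymptotic variance, formula (23) of GJL and Lemma 2.8 of Cattiaux *et al.* (2012). Our observation is that, for compactly supported functions, it can be proved directly before anything is known about ergodicity, and that this case already contains both mixing results. Detecting exponential decay through an integrated squared norm is an idea of Datko (1970).

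Section 2 treats the volatility, Section 3 the observations and Section 4 the usual examples. The Appendix, on which the proofs do not depend, recovers GJL's explicit bounds on the rate. It also shows that two hypotheses and one constant printed in GJL need the corrections made here.

## 2. Properties of stationary one-dimensional diffusions

### 2.1. Notation and assumptions

In this section, $(V_t)$ solves the second equation in (1) on an arbitrary interval $(l,r)$, with $\eta$ independent of $W$. Fix $x_0\in(l,r)$ and set

$$s(x)=\exp\left(-2\int_{x_0}^x\frac{b(u)}{a^2(u)}\,\mathrm du\right),\qquad m=\frac1{a^2s},\qquad \gamma=a'-\frac{2b}{a}.$$

We keep the labels of GJL.

(A1) On $(l,r)$, $b$ is $C^1$, $a^2$ is $C^2$, $a>0$, and $a$ and $b$ grow at most linearly.

(A2) $\int_l s=\int^r s=\infty$ and $M=\int_l^r m<\infty$.

(A3) $\eta$ has density $m/M$.

(A5) $1/\gamma$ has a limit, possibly infinite, at each of $l$ and $r$.

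Their assumption (A4), that $am$ vanishes at both ends, is not needed.

We take one classical fact from diffusion theory. Under (A1)–(A3), the equation has a unique strong solution, which stays in $(l,r)$ and is a strictly stationary, reversible Markov process (Karatzas and Shreve 1991, Section 5.5; Kent 1978).

The function $S(x)=M\int_{x_0}^xs$ is a bijection from $(l,r)$ onto $\mathbb R$. Put $X_t=S(V_t)$, and define a positive $C^1$ function $v$ by $v\circ S=Mas$. Itô's formula and a change of variable give

$$\mathrm dX_t=v(X_t)\,\mathrm dW_t,\qquad X_0\sim\mu(\mathrm dy)=\frac{\mathrm dy}{v^2(y)},\qquad v'\circ S=\gamma. \tag{2}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $L^2_0$ for the subspace of centred functions. By reversibility, the transition operators $P_t$ of $(X_t)$ are self-adjoint contractions of $L^2(\mu)$. They preserve $L_0^2$.

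### 2.2. Mixing coefficients

The usual coefficients of two σ-fields (see Bradley 1986) can be written as

$$\begin{aligned}
\alpha(\mathscr A,\mathscr B)&=\tfrac12\sup\,\mathrm E|\mathbf P(B\mid\mathscr A)-\mathbf P(B)|,\\
\beta(\mathscr A,\mathscr B)&=\tfrac12\sup\textstyle\sum_j\mathrm E|\mathbf P(B_j\mid\mathscr A)-\mathbf P(B_j)|,\\
\rho(\mathscr A,\mathscr B)&=\sup\|\mathrm E(\zeta\mid\mathscr A)\|_2 .
\end{aligned}$$

The suprema run over $\mathscr B$-measurable events, finite partitions and centred variables of unit variance, respectively. Each coefficient is symmetric, $2\alpha\leqslant\beta$ and $4\alpha\leqslant\rho$.

Let $c$ be any of the three. For a process $X$, $c_X(t)$ is the supremum over $u$ of the coefficient between the past up to $u$ and the future from $u+t$. The process is $c$-mixing if $c_X(t)\to0$.

If $\mathscr A$ and $\mathscr B$ are conditionally independent given $\mathscr C$, then

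$$c(\mathscr A,\mathscr B)\leqslant c(\mathscr C,\mathscr B). \tag{3}$$

Indeed, $\mathrm E(\zeta\mid\mathscr A)=\mathrm E(\mathrm E(\zeta\mid\mathscr C)\mid\mathscr A)$ for $\mathscr B$-measurable $\zeta$, and conditioning contracts $L^1$ and $L^2$. Using (3) on each side gives $c_V(t)=c(\sigma(X_0),\sigma(X_t))$.

In particular, $\rho_V(t)$ is the norm of $P_t$ on $L_0^2$. A bounded self-adjoint operator satisfies $\|T^n\|=\|T\|^n$, so $\rho_V(nt)=\rho_V(t)^n$. As $\rho_V$ is non-increasing, there is a $\lambda\in[0,\infty]$ such that

$$\rho_V(t)=\mathrm e^{-\lambda t},\qquad t>0. \tag{4}$$

### 2.3. An integral identity

Let $\mathscr L$ be the space of compactly supported Lipschitz functions on $\mathbb R$. The relations

$$f=v^2F',\qquad F(y)=\int_{-\infty}^yf\,\mathrm d\mu$$

match the functions $F\in\mathscr L$ with the bounded, compactly supported, centred functions $f$. The latter are dense in $L_0^2$, and $\|f\|^2=\int v^2F'^2\,\mathrm dy$.

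**Lemma 2.1.** *Under (A1)–(A3), for $F\in\mathscr L$ and $f=v^2F'$,*

$$\int_0^\infty\|P_tf\|^2\,\mathrm dt=\int_{\mathbb R}F^2\,\mathrm dy. \tag{5}$$

**Proof.** The function $g(y)=-\int_{-\infty}^yF(u)\,\mathrm du$ is bounded, and $v^2g''=-f$. If $F$ is $C^1$, Itô's formula reads

$$g(X_0)-g(X_{2T})=\frac12\int_0^{2T}f(X_t)\,\mathrm dt+\int_0^{2T}(vF)(X_t)\,\mathrm dW_t,$$

with $vF$ bounded. Multiply by $f(X_0)$ and take expectations. Since $\langle f,P_{2t}f\rangle=\|P_tf\|^2$, we get

$$\langle f,g\rangle-\langle P_{2T}f,g\rangle=\int_0^T\|P_tf\|^2\,\mathrm dt. \tag{6}$$

This extends to all $F\in\mathscr L$, because mollifying $F$ approximates both $f$ and $g$ in $L^2(\mu)$.

The left side of (6) is bounded in $T$, so the non-increasing function $\|P_tf\|$ tends to $0$. The left side therefore tends to $\langle f,g\rangle=\int F'g\,\mathrm dy=\int F^2\,\mathrm dy$. □

### 2.4. The β-mixing coefficient

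**Proposition 2.1.** *Under (A1)–(A3), for every bounded interval $J$ of length $|J|$,*

$$\beta_V(t)\leqslant\tfrac12(|J|/t)^{1/2}+2\mu(J^c).$$

*Hence $(V_t)$ is β-mixing.*

**Proof.** Let $(B_j)$ be a finite Borel partition of $\mathbb R$. Refinement increases the sum defining $\beta$, so we may suppose that each cell lies in $J$ or in $J^c$. Discard null cells and put $p_j=\mathbb 1_{B_j}/\mu(B_j)$. Since $\sum_i\mu(B_i)p_i=1$,

$$\sum_j\|P_t\mathbb 1_{B_j}-\mu(B_j)\|_{L^1(\mu)}\leqslant\sum_{i,j}\mu(B_i)\mu(B_j)\,\|P_t(p_j-p_i)\|_{L^1(\mu)}.$$

Suppose that $B_i,B_j\subset J$ and let $f=p_j-p_i$. Then $F$ is the difference of the distribution functions of two laws on $J$, so $|F|\leqslant\mathbb 1_J$. By (5) and monotonicity, $t\|P_tf\|^2\leqslant|J|$. The corresponding $L^1$ norm is thus at most $(|J|/t)^{1/2}$.

The other pairs have total weight at most $2\mu(J^c)$ and norms at most $2$. This proves the bound. Finally, let $t\to\infty$ and then $J\uparrow\mathbb R$. □

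### 2.5. The ρ-mixing coefficient

The next formula is the dual description of the spectral gap (compare Chen 2012, Proposition 3.2). It follows directly from (5).

**Proposition 2.2.** *Under (A1)–(A3), with $1/0=\infty$,*

$$\frac1{2\lambda}=\sup_{F\in\mathscr L,\ F\neq0}\ \frac{\int F^2\,\mathrm dy}{\int v^2F'^2\,\mathrm dy}. \tag{7}$$

**Proof.** Call the supremum $K$. By (4) and (5), $0<K\leqslant\int_0^\infty\mathrm e^{-2\lambda t}\,\mathrm dt=1/(2\lambda)$. In particular, $\lambda$ is finite.

Conversely, (4) gives $\|P_tf\|\geqslant\mathrm e^{\lambda(T-t)}\|P_Tf\|$ for $t\leqslant T$. Hence, by (5),

$$K\geqslant\mathrm e^{2\lambda T}\,\frac{\|P_Tf\|^2}{\|f\|^2}\int_0^T\mathrm e^{-2\lambda t}\,\mathrm dt.$$

By density, the factor before the integral has supremum $1$ over our functions $f$. Take this supremum and let $T\to\infty$. □

**Theorem 2.1.** *Under (A1)–(A3) and (A5), $(V_t)$ is ρ-mixing if and only if both limits of $1/\gamma$ are finite. In that case $\alpha_V(t)\leqslant\mathrm e^{-\lambda t}/4$ with $\lambda>0$.*

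**Proof.** Suppose that both limits are finite. By (2), $|v'|$ is bounded away from $0$ near $\pm\infty$. Near each end $v'$ therefore has a constant sign, which must be that of $y$ because $v>0$. Thus $v(y)\geqslant\kappa|y|$ on $\mathbb R$ for some $\kappa>0$. For $F\in\mathscr L$, the usual proof of Hardy's inequality gives

$$\int F^2\,\mathrm dy=-2\int yFF'\,\mathrm dy\leqslant\frac2\kappa\left(\int F^2\,\mathrm dy\right)^{1/2}\left(\int v^2F'^2\,\mathrm dy\right)^{1/2}.$$

By (7), $\lambda\geqslant\kappa^2/8>0$. The bound on $\alpha_V$ follows from $4\alpha\leqslant\rho$.

Suppose now that one limit is infinite, say at $r$. Then $v'(y)\to0$, so $v(y)=o(y)$ as $y\to+\infty$. The tent function $F(y)=(R-|y-2R|)^+$ satisfies

$$\int F^2\,\mathrm dy=\tfrac23R^3,\qquad\int v^2F'^2\,\mathrm dy=\int_R^{3R}v^2\,\mathrm dy=o(R^3)\quad\text{as }R\to\infty.$$

By (7), $\lambda=0$, and $\rho_V\equiv1$. □

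## 3. The observations as a hidden Markov model

### 3.1. Structure and mixing

We return to (1), with $(l,r)\subset(0,\infty)$ and one more assumption.

(A0) $B$ and $W$ are standard Brownian motions, and $B$, $W$, $\eta$ are independent.

As in Leroux (1992), $(Z_i)$ is a *hidden Markov model* with hidden chain $(U_i)$ if two conditions hold. First, $(U_i)$ is a strictly stationary Markov chain. Second, given $U_1,\dots,U_n$, the variables $Z_1,\dots,Z_n$ are independent with laws $Q(U_i,\cdot)$, for one fixed kernel $Q$.

We use the standard device of separating the noise from the volatility; see Sørensen (2000) for a related transfer of mixing. Set

$$\varepsilon_i=Z_i/\overline V_i^{1/2},\qquad\xi_i=\big((V_{(i-1)\Delta+u})_{0\leqslant u\leqslant\Delta},\ \varepsilon_i\big).$$

Both $U_i$ and $Z_i$ are fixed functions of $\xi_i$.

**Theorem 3.1.** *Assume (A0)–(A3).*

*(i) $(Z_i)$ is a hidden Markov model, with hidden chain $(U_i)$ on $(l,r)^2$.*

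*(ii) The sequences $(\xi_i)$, $(U_i)$ and $(Z_i)$ are strictly stationary. For $c=\alpha,\beta,\rho$, their coefficients at lag $k\geqslant1$ are at most $c_V((k-1)\Delta)$. They are β-mixing, hence α-mixing and ergodic.*

**Proof.** The path $V$ is a function of $(\eta,W)$, so it is independent of $B$. Given $V$, the Riemann sums for the stochastic integrals $Z_1,\dots,Z_n$ are thus independent centred Gaussian variables. By continuity of $V$, the sums converge in probability to the $Z_i$, and their conditional variances converge to the $\overline V_i$. Passing to the limit in conditional characteristic functions shows that the $\varepsilon_i$ are independent $\mathscr N(0,1)$ variables, independent of $V$. In particular, $(\xi_i)$ is strictly stationary.

Given $(V_t,\ t\leqslant i\Delta)$, the law of $U_{i+1}$ is a fixed function of $V_{i\Delta}$, which is a coordinate of $U_i$. So $(U_i)$ is Markov. The formula $Z_i=\overline V_i^{1/2}\varepsilon_i$ now gives (i), with $Q(U_i,\cdot)=\mathscr N(0,\overline V_i)$.

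By the Markov property of $V$ and the independence of the noise, the four terms

$$(\xi_i)_{i\leqslant n},\qquad V_{n\Delta},\qquad V_{(n+k-1)\Delta},\qquad(\xi_i)_{i\geqslant n+k}$$

form a Markov chain. Two applications of (3) give the bound in (ii), and Proposition 2.1 gives the last assertion. □

### 3.2. Limit theorems

For a Borel function $\varphi:\mathbb R^d\to\mathbb R$, let

$$\Phi_i=\varphi(Z_{i+1},\dots,Z_{i+d}),\qquad h_\varphi(x_1,\dots,x_d)=\mathrm E\varphi(x_1^{1/2}\varepsilon_1,\dots,x_d^{1/2}\varepsilon_d).$$

**Theorem 3.2.** *Under (A0)–(A3), if $\mathrm Eh_{|\varphi|}(\overline V_1,\dots,\overline V_d)<\infty$, then*

$$\frac1n\sum_{i=0}^{n-d}\Phi_i\to\mathrm Eh_\varphi(\overline V_1,\dots,\overline V_d)\qquad\text{a.s.}$$

**Proof.** Conditioning on $V$ shows that the hypothesis is $\mathrm E|\Phi_0|<\infty$ and that the stated limit is $\mathrm E\Phi_0$. Apply Birkhoff's theorem to the ergodic sequence $(Z_i)$. □

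For the central limit theorem we use two textbook facts.

- *Covariance inequality* (Hall and Heyde 1980, Corollary A.2). For $\delta>0$,
$$|\mathrm{cov}(\zeta,\zeta')|\leqslant8\,\alpha(\sigma(\zeta),\sigma(\zeta'))^{\delta/(2+\delta)}\|\zeta\|_{2+\delta}\|\zeta'\|_{2+\delta}.$$
- *Martingale central limit theorem* (Billingsley 1961). If $(D_j)$ are stationary, ergodic, square-integrable martingale differences, then $n^{-1/2}\sum_{j\leqslant n}D_j$ converges in law to $\mathscr N(0,\mathrm ED_1^2)$.

**Theorem 3.3.** *Assume (A0)–(A3) and one of the following:*

*(a) for some $\delta>0$, $\mathrm E|\Phi_0|^{2+\delta}<\infty$ and $\sum_k\alpha_V(k\Delta)^{\delta/(2+\delta)}<\infty$;*

*(b) $\mathrm E\Phi_0^2<\infty$ and $(V_t)$ is ρ-mixing.*

*Then the series $\Sigma=\mathrm{var}\,\Phi_0+2\sum_{i\geqslant1}\mathrm{cov}(\Phi_0,\Phi_i)$ converges absolutely, $\Sigma\geqslant0$, and*

$$n^{-1/2}\sum_{i=0}^{n-d}(\Phi_i-\mathrm E\Phi_0)\overset{\mathscr D}{\to}\mathscr N(0,\Sigma).$$

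Case (a) follows at once from Theorem 3.1 and Ibragimov's theorem for mixing sequences, as in GJL. The direct proof below avoids that theorem and covers both cases. It is the martingale method of Gordin (1969), with the remainder estimated as in the proof by Cattiaux *et al.* (2012, Section 3.1) of the theorem of Kipnis and Varadhan (1986).

**Proof.** We may suppose that $\mathrm E\Phi_0=0$. Define $g\in L_0^2$ by $g(X_0)=\mathrm E(\Phi_0\mid X_0)$, and put

$$w_k=\langle g,P_{k\Delta}g\rangle=\mathrm{cov}(g(X_0),g(X_{k\Delta})).$$

Both $\sum|w_k|$ and $\sum|\mathrm{cov}(\Phi_0,\Phi_k)|$ are finite. This follows from Theorem 3.1(ii), together with the covariance inequality in case (a) and with (4) in case (b). Hence $S_n=\sum_{i=0}^{n-d}\Phi_i$ satisfies $\mathrm ES_n^2/n\to\Sigma$.

Let $\mathrm E_j$ denote conditional expectation given $(V_0,\xi_1,\dots,\xi_j)$, and fix an integer $q\geqslant1$. For $i\geqslant q$, telescoping and the Markov property give

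$$\Phi_i=\sum_{j=i-q+1}^{i+d}(\mathrm E_j-\mathrm E_{j-1})\Phi_i+P_{q\Delta}g(X_{(i-q)\Delta}).$$

Sum over $i$ and collect the terms with the same $j$:

$$S_n=\sum_{j=d}^nD_j+\sum_{i=0}^{n-1}P_{q\Delta}g(X_{i\Delta})+R_n,\qquad D_j=\sum_{i=j-d}^{j+q-1}(\mathrm E_j-\mathrm E_{j-1})\Phi_i. \tag{8}$$

Here $R_n$ consists of boundary terms. Their number is bounded in $n$, and each has $L^2$ norm at most $\|\Phi_0\|_2$.

By the Markov property, the martingale difference $D_j$ is a fixed function of $(\xi_{j-d+1},\dots,\xi_j)$. So $(D_j)$ is stationary and ergodic. Write $\sigma_q^2$ for its variance.

By self-adjointness, the terms of the second sum in (8) have covariance $w_{2q+k}$ at lag $k$. That sum therefore has variance at most $nr_q^2$, where $r_q^2=2\sum_{k\geqslant2q}|w_k|$.

Taking $L^2$ norms in (8), and then characteristic functions, we obtain

$$|\Sigma^{1/2}-\sigma_q|\leqslant r_q,\qquad\limsup_{n\to\infty}\left|\mathrm E\,\mathrm e^{\mathrm iuS_n/\sqrt n}-\mathrm e^{-u^2\sigma_q^2/2}\right|\leqslant|u|\,r_q.$$

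Since $r_q\to0$ as $q\to\infty$, the theorem follows. □

As $\Sigma=0$ is allowed, applying the theorem to linear combinations gives the multidimensional version, Corollary 3.1 of GJL.

**Remark.** GJL print $|h_\varphi|$ for $h_{|\varphi|}$ in Theorem 3.2, and the exponent $2/(2+\delta)$ for $\delta/(2+\delta)$ in (a). Our hypotheses are those required by the theorems of Birkhoff and Ibragimov, which their proofs invoke. For $\delta\geqslant2$, their printed condition implies (a). In general, both printed versions fail, as the Appendix shows.

## 4. Application to mean reverting models

On $(0,\infty)$, consider

$$\mathrm dV_t=(\theta_1-\theta_2V_t)\,\mathrm dt+\theta_3V_t^\nu\,\mathrm dW_t,\qquad\tfrac12\leqslant\nu\leqslant1,\quad\theta_1,\theta_3>0.$$

Take $\theta_2>0$ if $\nu<1$, and $\theta_2>-\theta_3^2/2$ if $\nu=1$. If $\nu=\frac12$, require also $2\theta_1\geqslant\theta_3^2$. Then (A1) and (A2) hold, and

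$$\gamma(x)=\frac{2\theta_2}{\theta_3}x^{1-\nu}+\nu\theta_3x^{\nu-1}-\frac{2\theta_1}{\theta_3}x^{-\nu}.$$

This tends to $-\infty$ at $0$, and to a limit in $(0,\infty]$ at infinity. By Theorem 2.1, the stationary solution is ρ-mixing.

If $\varphi$ is a polynomial of degree $p$ and $\mathrm EV_0^p<\infty$, Jensen's inequality gives $\mathrm E\Phi_0^2<\infty$. Theorem 3.3(b) then applies. This covers the empirical moments used by GJL for the square-root model ($\nu=\frac12$) and the GARCH diffusion ($\nu=1$).

## Appendix

Let $H$ be the distribution function of $\mu$, let $G=\min(H,1-H)$, and set

$$C(z)=\max\Big\{\sup_{y\leqslant z}v^2H^2,\ \sup_{y\geqslant z}v^2(1-H)^2\Big\}.$$

The constant $C$ of GJL is $\inf_zC(z)$.

**Proposition A.1.** *Under (A1)–(A3), for all $\epsilon>0$ and $z\in\mathbb R$,*

$$2^{\epsilon-1}\frac{8\epsilon}{(1+\epsilon)^2}\int G^{1+\epsilon}\,\mathrm dy\ \leqslant\ \frac1\lambda\ \leqslant\ 8C(z).$$

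**Proof.** Put $\psi=-1/H$ to the left of $z$ and $\psi=1/(1-H)$ to the right. Then $\psi$ jumps upwards at $z$, and $\psi'=\psi^2/v^2\geqslant1/C(z)$ elsewhere. For $F\in\mathscr L$,

$$I:=\int\frac{\psi^2}{v^2}F^2\,\mathrm dy\leqslant-2\int\psi FF'\,\mathrm dy\leqslant2I^{1/2}\left(\int v^2F'^2\,\mathrm dy\right)^{1/2}.$$

So the supremum in (7) is at most $4C(z)$.

For the other bound, take $F=(G^{(1+\epsilon)/2}-\tau)^+$ with $\tau>0$. Then

$$\int v^2F'^2\,\mathrm dy\leqslant\frac{(1+\epsilon)^2}4\int G^{\epsilon-1}\,\mathrm d\mu=\frac{(1+\epsilon)^2\,2^{1-\epsilon}}{4\epsilon}.$$

Insert this in (7) and let $\tau\downarrow0$. □

Three examples account for the differences from the statements printed in GJL.

**The factor $2^{\epsilon-1}$.** GJL omit this factor. On $\mathbb R$, take $a=1$ and $b(x)=-\frac12\tanh4x$. The stationary density is $\pi(x)\propto\mathrm e^{-|x|}(1+\mathrm e^{-8|x|})^{-1/4}$. In the variable $x$ we have $v=1/\pi$ and $\mathrm dy=\mathrm dx/\pi$. Since $G/\pi\leqslant2^{1/4}$, Proposition A.1 gives $1/\lambda\leqslant8\sqrt2$. But $G/\pi\to1$ at both ends, so $\epsilon\int G^{1+\epsilon}\,\mathrm dy\to2$ as $\epsilon\downarrow0$. Without the factor we would obtain $1/\lambda\geqslant16$.

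**Integrability in Theorem 3.2.** Take $\nu=1$ in Section 4 and $\varphi(z)=z^p$ with $p$ odd, so that $h_\varphi=0$. The variable $V_0$ has a polynomial tail, and $V_t\geqslant V_0\exp\{\theta_3W_t-(\theta_2+\theta_3^2/2)t\}$. Hence $\mathrm E|\Phi_0|=\infty$ for large $p$.

The number $N_n$ of indices $i\leqslant n$ with $|\Phi_i|>i$ then has $\mathrm EN_n\to\infty$. Exponential ρ-mixing gives $\mathrm{var}\,N_n=O(\mathrm EN_n)$. So $N_n\to\infty$ almost surely, and the averages have no finite limit.

**The exponent in Theorem 3.3.** Let $\pi(x)\propto(1+x^2)^{-5/2}$, and let $\zeta$ be the stationary solution of $\mathrm d\zeta=(\pi'/2\pi)(\zeta)\,\mathrm dt+\mathrm dW$. Then $V=\zeta+(1+\zeta^2)^{1/2}$ satisfies (A1)–(A3). We compute in the variable $\zeta$. As $\pi$ decreases with $|x|$, every smooth $g$ with values in $[0,1]$ satisfies

$$\mathrm{var}_\pi\,g\leqslant\int(g-g(0))^2\pi\,\mathrm dx\leqslant R^2\int g'^2\pi\,\mathrm dx+c_1R^{-4},\qquad R>0.$$

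For $g=P_t\mathbb 1_A$, the variance $w(t)$ has derivative $-\int g'^2\pi\,\mathrm dx$. Optimizing in $R$ gives $-w'\geqslant c_2w^{3/2}$, so $\alpha_V(2t)\leqslant\sup_Aw(t)=O(t^{-2})$. Since $\mathrm EV_0^3<\infty$, the printed hypotheses hold with $\delta=1$ and $\varphi(z)=z^2$.

Now define $f_0\in L_0^2$ by $f_0(X_0)=V_0-\mathrm EV_0$, and put $F_0(y)=\int_{-\infty}^yf_0\,\mathrm d\mu$ and $I_0=\int_0^\infty\|P_tf_0\|^2\,\mathrm dt$. Suppose that $I_0<\infty$. Multiplying by $f_0(X_0)$ instead of $f(X_0)$ in the proof of Lemma 2.1 gives, for all $F\in\mathscr L$,

$$\int F_0F\,\mathrm dy=\int_0^\infty\langle P_tf_0,P_tf\rangle\,\mathrm dt\leqslant I_0^{1/2}\left(\int F^2\,\mathrm dy\right)^{1/2}.$$

Thus $F_0\in L^2(\mathrm dy)$. This is false, because $|F_0|\asymp x^{-3}$ and $\mathrm dy\asymp x^5\,\mathrm dx$ as $x\to+\infty$. Therefore $I_0=\infty$, and

$$\frac1n\,\mathrm{var}\sum_{i=1}^nZ_i^2\geqslant\frac1n\,\mathrm{var}\sum_{i=1}^n\overline V_i\to\frac{4I_0}\Delta=\infty.$$

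The series $\Sigma$ diverges.
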